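# THE PRICE OF FEASIBILITY FOR A CLASS OF VARIANT VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract**

A variant variational inequality asks for a vector $u^*$ with

$$Q(u^*)\in\Omega,\qquad (v-Q(u^*))^Tu^*\ge 0,\qquad\forall v\in\Omega .$$

He's projection method guarantees $Q(u)\in\Omega$ only in the limit. We determine the cost of respecting this constraint at every evaluation of $Q$. Let $Q$ be monotone and $L$-Lipschitz on $R^n$, and let a feasible starting point lie within distance $R$ of a solution. If violations up to a small $\varepsilon$ are tolerated, the worst-case number of evaluations needed for a residue $\varepsilon$ is of order $(LR/\varepsilon)^2$. The lower bound holds for randomized methods and for gradient mappings in the plane, where unrestricted methods need only $O((LR/\varepsilon)^{1/2})$ evaluations. If all tolerated points lie within distance $R$ of the start, the order, in unrestricted dimension, is $(LR/\varepsilon)^{3/2}$. We also give matching bounds for ill-conditioned strongly monotone mappings, and for exact feasibility when $\Omega$ is compact, $Q(u^0)$ is interior, and the ratio of the outer to the inner radius about $Q(u^0)$ is large.

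*Key words:* Variant variational inequality, feasible method, lower bound, projection method.

## 1. Introduction

Let $\Omega\subset R^n$ be closed and convex, and let $Q:R^n\to R^n$. The variant (or inverse) variational inequality $(\mathrm{VI})_v$ is the problem of finding $u$ with

$$Q(u)\in\Omega,\qquad (v-Q(u))^Tu\ge0,\qquad\forall v\in\Omega. \tag{1}$$

He [4] solved it by the iteration

$$u^{k+1}=u^k-r(u^k,\beta_k),\qquad r(u,\beta):=\tfrac1\beta\big(Q(u)-P_\Omega[Q(u)-\beta u]\big), \tag{2}$$

and proved linear convergence for strongly monotone Lipschitz $Q$ and suitable $\beta_k$. He noted that the iterates may leave the feasible set $\{u: Q(u)\in\Omega\}$. Goldstein's method for the classical variational inequality has no such defect, since one projection restores feasibility. In (1) the feasible set is in general nonconvex, and it is known only through values of $Q$. This matters when $-u$ is a posted price, $Q(u)$ is the resulting demand, and $\Omega$ describes capacities.

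Without a feasibility requirement, a residue $\varepsilon$ can be reached with $O(LR/\varepsilon)$ evaluations for monotone $Q$ [2], and with $O(\sqrt{LR/\varepsilon})$ for gradient mappings [6]. Here $L$ is the Lipschitz constant and $R$ bounds the initial distance to a solution. These results apply because (1) is the inclusion $0\in Q(u)+\partial G(u)$, where $G(u)=\sup_{v\in\Omega}(-v^Tu)$.

The closest work on feasible methods concerns pricing. Turan and Alizadeh [9] treated network constraints. Turan, Hutchinson and Alizadeh [10] treated compact convex sets, and obtained the rate $O(\log k/k)$ for strongly concave smooth utilities with Lipschitz Hessian. Usmanova and Levy [11] obtained linearly convergent safe dual steps for a single smooth constraint. We know of no earlier lower bound for feasible methods for (1).

In this paper we give lower bounds (Theorems 1 and 2) and a method which attains them (Theorem 3). For merely monotone $Q$ the worst-case orders are as follows.

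| Requirement at every evaluation | In general | All allowed points within $R$ of the start |
|---|---|---|
| $\mathrm{dist}(Q(u),\Omega)\le\varepsilon$ | $(LR/\varepsilon)^2$ | $(LR/\varepsilon)^{3/2}$ |
| $Q(u)\in\Omega$ | $\chi^2LR/\varepsilon$ | $\chi^{3/2}LR/\varepsilon$ |

The table is for small $\varepsilon$. In its second row, $\Omega$ lies between the balls of radii $D/\chi$ and $D\le LR$ about $Q(u^0)$, and $\chi$ exceeds an absolute constant. The orders are the same for gradient mappings as for general monotone ones.

In what follows $S^*$ is the solution set, $\|\cdot\|$ is the Euclidean norm, and $B(x,s)$ is a closed ball. We call $L\|r(u,L)\|$ the *residue* of $u$. Constants in $O(\cdot)$ are absolute, and a quotient with denominator zero is $+\infty$.

## 2. Motivation and the Example

**Definition 1.** *A point $u$ is* admissible *if $\mathrm{dist}(Q(u),\Omega)\le\delta$. We consider two cases.*

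*Case I: $\delta=\varepsilon$, and $\Omega$ is any closed convex set.*

*Case II: $\delta=0$, and $B(Q(u^0),D/\chi)\subset\Omega\subset B(Q(u^0),D)$ with $\chi\ge1$ and $D\le LR$.*

We make three assumptions, with $0\le\alpha\le L$ and $R\le H\le\infty$.

- (A1) On $R^n$, $Q$ is $L$-Lipschitz and $(u-v)^T(Q(u)-Q(v))\ge\alpha\|u-v\|^2$.
- (A2) $Q(u^0)\in\Omega$, and $\|u^0-u^*\|\le R$ for some $u^*\in S^*$.
- (A3) Every admissible point lies in $B(u^0,H)$.

For $H=\infty$ the last assumption is void.

**Definition 2.** *A* method *knows $\Omega$, $u^0$, $Q(u^0)$ and the constants above. It evaluates $Q$ at points chosen adaptively, possibly at random. It* succeeds within $N$ evaluations *if one of its first $N$ points has residue at most $\varepsilon$, and this point and all earlier ones are admissible.*

Put

$$W(d,w):=\frac Lw\min\Big\{\frac{dR}{w},\ \sqrt{\frac{dRH}{w}},\ \sqrt{\frac{dR}{\alpha}}\Big\}. \tag{3}$$

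The orders to be established are

$$N_{\rm I}:=W(LR,\varepsilon)=\frac{LR}{\varepsilon}\min\Big\{\frac{LR}{\varepsilon},\sqrt{\frac{LH}{\varepsilon}},\sqrt{\frac L\alpha}\Big\},$$

$$N_{\rm II}:=\begin{cases}W(\varepsilon,\varepsilon/\chi)=\dfrac{\chi LR}{\varepsilon}\min\Big\{\chi,\sqrt{\dfrac{\chi H}{R}},\sqrt{\dfrac{\varepsilon}{\alpha R}}\Big\},&\alpha R\le\varepsilon,\\[3mm] \dfrac{\chi L}{\alpha}\Big(1+\ln\dfrac{\min\{D,\alpha R\}}{\varepsilon}\Big),&\alpha R>\varepsilon .\end{cases}$$

Short steps along a straight path would cost only $LR/\varepsilon$ evaluations in Case I. The larger bounds arise because the admissible set can be a narrow corridor with long detours. We hide the turning point of each detour, so that a method must approach it in short steps.

After rescaling the values of $Q$, let $L=2$, and suppose $\alpha\le1$. We work in $R^{m+1}$ with unit vectors $e_0,\dots,e_m$. Take

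$$\ell=R/4,\ \ \omega=0\quad\text{(Case I)},\qquad \ell=D/8,\ \ \omega=24/\chi\le 1/8\quad\text{(Case II)} .$$

In both cases $\ell\le R/4$. For $0<d\le\ell/2$ let

$$\Omega=\{x:\ 0\le d-x_0\le\ell,\ \ \|(x_1,\dots,x_m)\|\le\omega(d-x_0)\},\qquad w=\delta+\omega d. \tag{4}$$

This is a segment or a truncated cone with apex $de_0$. It lies between the balls of radii $\omega\ell/3$ and $\ell$ about $(d-\ell/2)e_0$.

Let $\gamma=1/320$ and $b=d/(8m)$, and suppose that $\sigma$ and $h$ satisfy

$$0<\sigma\le1,\qquad \sigma mh=R/12,\qquad h\le H/4,\qquad w+\alpha h\le\gamma\sigma b. \tag{5}$$

It follows that $b\le\sigma h$, $w\le\gamma h$, $\delta\le R/4$ and $\omega\le\sigma/2$. For $i=1,\dots,m$ put

$$a_i=\sigma e_0+e_i,\qquad a_i'=\sigma e_0-e_i,\qquad c_i=(2i-1)b,\qquad c_i'=2ib .$$

The hidden parameters are $\theta_i\in[h/2,h]$ and $\zeta_i\in[0,\sigma h/8]$. We set $\theta_i'=\theta_i-\zeta_i$.

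**Example for $(\mathbf{VI})_v$.** Let $Q=\nabla q$, where

$$q(z)=\frac\alpha2\|z\|^2+\min_{\substack{0\le\lambda_i\le\theta_i\\ 0\le\lambda_i'\le\theta_i'}}\Big\{\frac12\Big\|z-\sum_i(\lambda_ia_i+\lambda_i'a_i')\Big\|^2+\sigma\sum_i(c_i\lambda_i+c_i'\lambda_i')\Big\}. \tag{6}$$

The variable of (1) is $u=z-Ze_0$, where $Z$ is a large constant fixed in Lemma 2. We write $Q$ as a function of $z$. The starting point is $z^0=(d-\ell/2)e_0/(1+\alpha)$.

The minimum in (6) is the Moreau envelope of a polyhedral convex function. Hence it is convex, and its gradient is the nonexpansive mapping

$$p=z-\sum_i(\lambda_ia_i+\lambda_i'a_i'),$$

where $(\lambda,\lambda')$ is any minimizer [7]. Thus $Q=\alpha z+p$ satisfies (A1), and for $i\ge1$,

$$Q_0=(1+\alpha)p_0+\alpha\sigma\sum_j(\lambda_j+\lambda_j'),\qquad Q_i=(1+\alpha)p_i+\alpha(\lambda_i-\lambda_i')=(1+\alpha)z_i-\lambda_i+\lambda_i'. \tag{7}$$

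We call $\lambda_i,\lambda_i'$ the *multipliers* and $c_i,c_i'$ their *thresholds*. A multiplier is *full* if it equals its upper bound. The necessary and sufficient optimality conditions in (6) concern the numbers

$$\sigma(p_0-c_i)+p_i\quad(\text{for }\lambda_i),\qquad \sigma(p_0-c_i')-p_i\quad(\text{for }\lambda_i'). \tag{8}$$

A multiplier must be zero if its number is negative, and full if its number is positive.

## 3. Some Lemmas

The first lemma shows that, on the admissible set, the multipliers fill one after another as $p_0$ increases.

**Lemma 1.** *Let $z$ be admissible and $i\ge1$.*

*i) If $p_0<0$, then all multipliers vanish and $|p_i|\le\gamma\sigma b-\sigma p_0$.*

*ii) If $p_0\ge0$, then $|Q_i|\le w$ and $|p_i|\le\gamma\sigma b$.*

*iii) A multiplier with threshold $c$ is zero if $p_0<c-\gamma b$, and full if $p_0>c+\gamma b$.*

*Proof.* Admissibility gives $|Q_i|\le w-\omega Q_0$. By (7), $-Q_0\le2\max\{-p_0,0\}$ and $|p_i|\le|Q_i|+\alpha h$. Therefore (5) yields

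$$|p_i|\le\gamma\sigma b+\sigma\max\{-p_0,0\}.$$

All assertions now follow from (8), since every threshold is at least $b$. ∎

**Lemma 2.** *There is $Z$, independent of the hidden parameters, for which the example satisfies (A2) and (A3) and the residue of each admissible point is $\|Q-de_0\|$. If this residue is at most $d/4$, then all multipliers are full.*

*Proof.* At $z^0$ all multipliers vanish, so $Q(z^0)=(d-\ell/2)e_0\in\Omega$. Let $z$ be admissible. Then

$$(1+\alpha)(z-z^0)=Q(z)-Q(z^0)+\sum_i(\lambda_ia_i+\lambda_i'a_i'). \tag{9}$$

By Lemma 1, $\lambda_i-\lambda_i'\in\{0,\zeta_i\}$ for all but at most one $i$. The sum in (9) therefore has norm at most $3\sigma mh+h$. Hence

$$\|z-z^0\|\le\ell+\delta+R/4+h\le H,$$

and (A3) holds.

In particular, the admissible points are bounded uniformly in the hidden parameters. The normal cone of $\Omega$ at $de_0$ contains $e_0$ in its interior. So for large $Z$ it contains $-u$ and $Q-Lu-de_0$ at every admissible point. Then $P_\Omega[Q-Lu]=de_0$, which gives the formula for the residue.

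If some multiplier is not full, then $p_0\le d/4+\gamma b$. By (7) and (5),

$$Q_0\le d/2+2\gamma b+2m\gamma b<3d/4,$$

so the residue exceeds $d/4$.

Finally, $q(z)-dz_0$ is coercive, so $Q(z^*)=de_0$ for some $z^*$. This point is a solution, and all its multipliers are full. Now (9) gives $\|z^*-z^0\|\le\ell+3\sigma mh\le R$. ∎

**Lemma 3.** *Let all $\theta_i$ and $\zeta_i$ be independent and uniform on their intervals. Consider a deterministic method with at most $mh/(128w)$ evaluations. With probability at least $3/4$ it fails to reach a residue at most $d/4$ through admissible points.*

*Proof.* Stop the method when it reaches such a residue. Call $z$ *$i$-high* if $z_0\ge0$ and $z_i\ge h/5$.

An admissible $i$-high point has $p_0\ge0$ by Lemma 1 i). It also has $p_0\in[c_i-\gamma b,c_i'+\gamma b]$, for otherwise (7) gives $(1+\alpha)z_i\le\zeta_i+w<h/5$. These intervals are disjoint, so an admissible point is $i$-high for at most one $i$.

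Put $M=h/(64w)$. Let $E_i$ be the event that the method reaches its goal through admissible points, at most $M$ of which are $i$-high. Whenever it reaches its goal in this way, at least $m/2$ of the events $E_i$ occur. So it suffices to prove $\Pr(E_i)\le1/8$.

Fix $i$, and condition on the parameters with indices $j\ne i$. Let $y^1,y^2,\dots$ be the points chosen by the method when $(\theta_i,\theta_i')$ is replaced by $(h,0)$. This sequence is independent of $(\theta_i,\zeta_i)$.

At an admissible point with $\lambda_i<\theta_i$ we have $\lambda_i'=0$. By (8), the replacement does not change $Q$ there. On $E_i$, Lemma 2 shows that some evaluated point has $\lambda_i=\theta_i$. Consequently the first such point is some $y^k$, and its predecessors are $y^1,\dots,y^{k-1}$.

*Suppose that $\lambda_i'=0$ at $y^k$.* Then $|(1+\alpha)y^k_i-\theta_i|\le w$, so $y^k$ is $i$-high. It is one of the first $\lfloor M\rfloor$ $i$-high terms of the fixed sequence. Each of these confines $\theta_i$ to an interval of length $2w$. This case has probability at most $4Mw/h=1/16$.

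*Suppose that $\lambda_i'>0$ at $y^k$.* Put

$$\Sigma=\sigma\sum_{j<i}(\theta_j+\theta_j'),\qquad \phi(z)=z_0-\sigma z_i-\Sigma .$$

At an admissible point with $\lambda_i<\theta_i$, all later multipliers vanish, and Lemma 1 gives

$$\phi\le p_0-\sigma p_i\le c_i+2\gamma b .$$

At an admissible point with $\lambda_i'>0$, all earlier multipliers are full, and

$$\phi\ge p_0-\sigma p_i\ge c_i'-2\gamma b .$$

Hence $y^k$ is the first term of the fixed sequence with $\phi>c_i+b/2$. Call this term $y$. It does not depend on $(\theta_i,\zeta_i)$.

If $\lambda_i'=\theta_i'$ at $y$, then $|(1+\alpha)y_i-\zeta_i|\le w$. This has probability at most $16w/(\sigma h)\le16\gamma$.

If $0<\lambda_i'<\theta_i'$, then $|p_0-c_i'|\le\gamma b$ and all later multipliers vanish. Thus

$$|y_0+\sigma y_i-\Sigma-c_i'-2\sigma\theta_i|=|p_0-c_i'+\sigma p_i|\le2\gamma b .$$

This has probability at most $4\gamma b/(\sigma h)\le4\gamma$.

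Altogether $\Pr(E_i)\le1/16+20\gamma=1/8$. ∎

**Lemma 4.** *If $d\ge32w/\gamma$ and $\alpha R\le\gamma d/8$, then (5) has a solution with $mh/w\ge c_0W(d,w)$, where $c_0>0$ is absolute. If $H=\infty$, one may take $m=1$.*

*Proof.* Put $\rho=R/12$, $A=\gamma\rho d/16$ and

$$T=\min\Big\{\frac Aw,\sqrt{\frac{AH}{4w}},\sqrt{\frac A\alpha}\Big\},\qquad h=\min\{T,H/4\},\qquad m=\lfloor T/h\rfloor,\qquad\sigma=\frac{\rho}{mh}.$$

The hypotheses and $H\ge R$ give $T\ge2\rho$. Since $T/2\le mh\le T$, we have $\sigma\le1$ and $\alpha m^2h^2\le A$.

We also have $m^2hw\le A$. For $h=T$ this follows from the first term in $T$, and for $h=H/4$ from the second. Therefore

$$w+\alpha h\le 2A/(m^2h)=\gamma\sigma b .$$

Finally, $T/w$ is at least an absolute multiple of $W(d,w)$. ∎

## 4. Lower Bounds

Following Yao [12], we pass from deterministic to randomized methods by averaging. If a method succeeds with probability at least $1/2$ on every member of a family, then some fixed choice of its random bits does so on a random member.

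**Theorem 1.** *There is an absolute $c>0$ with the following property. In Case I, let $\alpha\le cL$ and $\varepsilon\le cLR$. Then there are a dimension $n$, a segment $\Omega\subset R^n$, and starting data for which the following holds. A method that succeeds within $N$ evaluations with probability at least $1/2$, for every gradient mapping satisfying (A1)–(A3) with these data, has*

$$N\ge cN_{\rm I}.$$

*If $H=\infty$, one may take $n=2$. The bound remains valid if the required residue is relaxed from $\varepsilon$ to $LR/64$.*

*Proof.* Take $d=\ell/2=LR/16$ in (4), so that $w=\varepsilon$. For small $c$ Lemma 4 applies. Lemmas 2 and 3 give $N>c_0W(LR/16,\varepsilon)/128$. ∎

**Remark.** Let $\alpha=0$ and $H=\infty$. A continuous admissible path from the start to a solution must pass a point with $p_0=3b/2$. There $z_1\ge h/2-w$, which is of order $LR^2/\varepsilon$. Such a path therefore goes far outside the ball $B(u^*,\|u^0-u^*\|)$ on which the hypotheses of [4] are imposed.

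**Theorem 2.** *There is an absolute $c>0$ with the following property. In Case II, let $\alpha\le L/2$, $\varepsilon\le cD$ and $\chi\ge1/c$. Then there are a dimension $n$, a truncated cone $\Omega\subset R^n$, and starting data for which the following holds. A method that succeeds within $N$ evaluations with probability at least $1/2$, for every gradient mapping satisfying (A1)–(A3) with these data, has*

$$N\ge cN_{\rm II}.$$

*If $H=\infty$, one may take $n=2$.*

*Proof.* First let $\alpha R\le1024\,\varepsilon$. Take $d=2^{13}\varepsilon/\gamma$, so that $w=24d/\chi$. For small $c$ we have $d\le\ell/2$, and Lemma 4 applies. Lemmas 2 and 3 bound $N$ below by an absolute multiple of $W(\varepsilon,\varepsilon/\chi)$. If $\varepsilon<\alpha R\le1024\,\varepsilon$, this quantity is at least $\chi L/\alpha$, and the logarithm in $N_{\rm II}$ is bounded. So the assertion holds in this range.

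Now let $\alpha R>1024\,\varepsilon$. Use the set (4) with $m=1$ and $d=\min\{\ell/2,\alpha R/8\}$. Keep the formula for $z^0$, put $a=e_0+e_1$, and replace (6) by

$$q(z)=\tfrac\alpha2\|z\|^2+\tfrac12\,\mathrm{dist}\big(z,\{\lambda a:0\le\lambda\le\theta\}\big)^2,\qquad 2\alpha\theta=d-s .$$

Here $\ln s$ is uniform on $[\ln2\varepsilon,\ln d]$. We have $Q=(1+\alpha)z-\lambda a$, where $\lambda$ is the projection of $a^Tz/2$ on $[0,\theta]$.

Every admissible point satisfies $\|z-z^0\|\le\ell+\sqrt2\,\theta\le R$. As in Lemma 2, for large $Z$ the assumptions hold and the residue of an admissible point is $\|Q-de_0\|$. Moreover,

$$a^TQ=2\alpha\lambda+(1+\alpha)(a^Tz-2\lambda).$$

If $\lambda<\theta$, then $a^T(de_0-Q)>s\ge2\varepsilon$, so the residue exceeds $\varepsilon$. In this case $Q(z)$ is the same as for $\theta=\infty$. A successful deterministic method thus evaluates an admissible point with $\lambda=\theta$, and the first such point is among the first $N$ points of its run for $\theta=\infty$.

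At that point $a^TQ\ge d-s$. Hence $|Q_1|\le\omega(d-Q_0)\le\omega(s+|Q_1|)$, and so $|Q_1|\le2\omega s$. Since $Q_1=(1+\alpha)z_1-\theta$, this says

$$\big|s-d+2\alpha(1+\alpha)z_1\big|\le4\alpha\omega s .$$

For fixed $z$, this confines $\ln s$ to an interval of length at most $16\alpha\omega$. Success with probability $1/2$ therefore requires

$$N\ge\frac{\ln(d/(2\varepsilon))}{32\alpha\omega}.$$

For small $c$ the ratio $X=\min\{D,\alpha R\}/\varepsilon$ is at least $1024$. Then $d/(2\varepsilon)\ge X/32\ge\sqrt X$, which proves the assertion. ∎

## 5. A Method Which Attains the Bounds

We solve (1) on shrunken copies of $\Omega$, and enlarge them only when the current error permits. Shrinking the set to obtain a safety margin is an idea of [9,10]. Tikhonov regularization of (1) is used, for example, in [8]. Our basic step is of extragradient type [5]; for the decrease of its residual compare [1,3]. The new ingredient is the count of postponed enlargements in Lemma 7.

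For the moment let $\Omega\subset B(Q(u^0),D)$ with $\varepsilon\le D\le LR$ in both cases. Translate $Q$ and $\Omega$ so that $Q(u^0)=0$. Then $G(u)=\max_{v\in\Omega}(-v^Tu)$ is $D$-Lipschitz.

The method has phases $j=1,\dots,J$, where $\varepsilon/4\le2^{-J}D<\varepsilon/2$. Phase $j$ uses

$$s=2^{-j},\qquad d=sD,\qquad w=\begin{cases}\varepsilon/4&\text{(Case I)},\\ d/\chi&\text{(Case II)},\end{cases}\qquad \eta=\frac w{32},\qquad\beta=4L,$$

$$\mu=\max\Big\{\frac{\eta^2}{2dR},\frac\eta H\Big\},\quad \nu=\alpha+\mu,\quad \bar R=\min\Big\{R,\frac d\nu\Big\},\quad K=\Big\lceil\frac{6\beta}{\eta}\sqrt{\frac{d\bar R}{\nu}}\Big\rceil,\quad\tau=\frac sK .$$

Note that $w\le d$, $\mu\le\eta/R\le L$ and $\nu\le\beta/2$. Put $Q_\mu(u)=Q(u)+\mu(u-u^0)$.

A *state* is a triple $(u,v,t)$ in which $0\le t\le1$ and $v$ minimizes $v^Tu$ over $\Omega$. Its *error* is $g=Q_\mu(u)-tv$. For $t>0$, a *step* replaces $(u,v)$ by $(u^+,v^+)$, where

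$$\bar u=u-\frac g\beta,\qquad v^+=P_\Omega\Big[\frac{Q_\mu(\bar u)-\beta u}{t}\Big],\qquad u^+=u-\frac{Q_\mu(\bar u)-tv^+}{\beta}. \tag{10}$$

The vector $-\beta u^+$ is normal to $\Omega$ at $v^+$, so the result is again a state. The value $t=0$ occurs only at the start, where $g=0$. There a step changes nothing.

**Feasible projection method for $(\mathbf{VI})_v$**

Start from a state $(u^0,v^0,0)$. For $j=1,\dots,J$ do:

(a) Make steps until $\|g\|\le\eta$.

(b) Until $t=1-s$, repeat the following. Make one step. If the new state has $\|g-\tau v\|\le\eta$, replace $t$ by $t+\tau$ (an *advance*). Otherwise keep $t$ (a *pause*).

**Remark.** The formula for $u^+$ is (2) for the set $t\Omega$, with $Q(u)$ replaced by $Q_\mu(\bar u)$. A step costs two evaluations and one projection. Phase $j$ moves $t$ from $1-2s$ to $1-s$ in $K$ advances.

Two states with the same $\mu$ satisfy

$$(g-g')^T(u-u')\ge\nu\|u-u'\|^2+(t-t')\big(G(u)-G(u')\big), \tag{11}$$

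because $-v^T(u-u')\ge G(u)-G(u')\ge-v'^T(u-u')$.

We compare a state with $(u^*,Q(u^*),1)$, whose error has norm at most $\mu R\le\eta$, and with $(u^0,v^0,0)$, whose error is zero. Writing $x=\|u-u^*\|$ and $x_0=\|u-u^0\|$, we obtain

$$\nu x^2\le(\|g\|+\eta)x+(1-t)\big(G(u)-G(u^*)\big), \tag{12}$$

$$\nu x_0^2\le\|g\|x_0+t\big(G(u^0)-G(u)\big). \tag{13}$$

**Lemma 5.** *A step satisfies $\|u^+-u\|\le3\|g\|/\beta$ and*

$$\|g^+\|^2\le\Big(1-\frac\nu{2\beta}\Big)\|g\|^2, \tag{14}$$

$$\|g^+-\tau v^+\|^2+2\tau\beta G(u^+)\le\Big(1-\frac\nu{2\beta}\Big)\|g\|^2+2\tau\beta G(u)+2\tau^2D^2. \tag{15}$$

*Proof.* Let $\tilde g=\beta(u-u^+)=Q_\mu(\bar u)-tv^+$. By (11), $(g-g^+)^T\tilde g\ge(\nu/\beta)\|\tilde g\|^2$. Since $Q_\mu$ is $2L$-Lipschitz, $\|g^+-\tilde g\|\le\frac12\|g-\tilde g\|$. Hence

$$\begin{aligned}\|g^+\|^2&=\|g\|^2-2(g-g^+)^T\tilde g+\|g^+-\tilde g\|^2-\|g-\tilde g\|^2\\&\le\|g\|^2-\tfrac{2\nu}\beta\|\tilde g\|^2-\tfrac34\|g-\tilde g\|^2\\&\le\Big(1-\frac\nu{2\beta}\Big)\|g\|^2-\tfrac14\|g-\tilde g\|^2 .\end{aligned}$$

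This gives (14) and $\|\tilde g\|\le3\|g\|$. To get (15), expand $\|g^+-\tau v^+\|^2$ and use the last display together with

$$-\tilde g^Tv^+\le\beta\big(G(u)-G(u^+)\big),\qquad -2\tau(g^+-\tilde g)^Tv^+\le\tfrac14\|g-\tilde g\|^2+\tau^2D^2 .\qquad ∎$$

**Lemma 6.** *All points evaluated by the method are admissible. Throughout a phase, $\|g\|\le10\eta$ and*

$$\mu\|u-u^0\|\le\|g\|+3\eta. \tag{16}$$

*Proof.* We first show that (16) holds for any state of the phase with $x_0\le2H$. This is clear if $\mu=\eta/H$.

Otherwise $\mu=\eta^2/(2dR)$. Multiply (12) by $t$ and (13) by $1-t$, and add. With $y^2=tx^2+(1-t)x_0^2$ and $1-t\le2s$, we get

$$\nu y^2\le(\|g\|+\eta)y+2dR .$$

Thus $\mu y\le\|g\|+\eta+\sqrt{2\mu dR}=\|g\|+2\eta$. Since $x_0\le\min\{x,x_0\}+R\le y+R$, (16) follows.

We now argue by induction along the run. By (14) the error does not increase in part (a), and it stays at most $\eta$ in part (b). From one phase to the next, $\mu$ and $\eta$ change by factors between $1/2$ and $2$. By (16), the new phase therefore starts with $\|g\|\le5\eta_{\rm old}\le10\eta$.

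If $u$ is admissible, then (A3) and Lemma 5 give

$$\|u^+-u^0\|\le H+30\eta/\beta\le2H .$$

So (16) holds at the old and at the new state, and

$$\|Q(u^+)-tv^+\|\le23\eta,\qquad \|Q(\bar u)-tv\|\le23\eta+L\|g\|/\beta\le26\eta .$$

Both bounds are smaller than $w$. In Case I, $t\Omega\subset\Omega$. In Case II, $t\le1-s$ gives $t\Omega+B(0,w)\subset\Omega$. Thus $\bar u$ and $u^+$ are admissible. ∎

**Lemma 7.** *A phase has at most $36K$ steps, and $K=O\big(\min\{W(d,w),\,Ld/(\alpha w)\}\big)$.*

*Proof.* We have $d\le\beta\bar R$ and $\nu d\bar R\ge\eta^2/2$. These give

$$\tau D\le\frac\eta6\sqrt{\frac\nu\beta},\qquad \frac\beta\nu\le K. \tag{17}$$

By (14), part (a) has at most $10K$ steps.

In part (b) put

$$\Phi=\|g\|^2+2\tau\beta G(u),\qquad \Delta=\frac{\nu\eta^2}{16\beta}.$$

By (15) and (17), a step followed by an advance increases $\Phi$ by at most $\Delta$.

At a pause, $\|g^+-\tau v^+\|>\eta\ge\|g^+\|$. So (15) remains true with $\|g^+\|^2$ as its first term. Moreover $\|g\|\ge\|g^+\|>\eta/2$. Hence a step followed by a pause decreases $\Phi$ by at least $\Delta$.

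Let $u'$ be the point at which part (b) begins, and let $u''$ be any later point of the phase. We claim that

$$s\big(G(u')-G(u'')\big)\le8d\bar R. \tag{18}$$

Since $1-t\ge s$, inequality (12) gives $s(G(u^*)-G(u''))\le\eta^2/\nu$. Next, $s(G(u')-G(u^0))\le\eta^2/\nu$. Indeed, $u'=u^0$ if $j=1$, and otherwise $t\ge s$ and (13) applies. So the left side of (18) is at most $dR+2\eta^2/\nu\le5dR$.

On the other hand, (12) gives $\nu x\le2\eta+2d\le4d$ at both $u'$ and $u''$. So the left side is also at most $8d^2/\nu$. This proves (18).

The number of pauses before $u''$ is therefore at most

$$K+\frac1\Delta\Big(\eta^2+\frac{16\beta d\bar R}{K}\Big)\le K+16K+8K .$$

Adding the $K$ advances and part (a) gives $36K$. Finally, the number rounded up in the definition of $K$ exceeds $1$. The estimate of $K$ thus follows from $\nu\ge\max\{\eta^2/(2dR),\eta/H,\alpha\}$. ∎

**Theorem 3.** *Assume (A1)–(A3). A deterministic method succeeds within $O(N_{\rm I})$ evaluations in Case I if $\varepsilon\le LR$. It succeeds within $O(N_{\rm II})$ evaluations in Case II if $\varepsilon\le D$. Its last point satisfies $\alpha\|u-u^*\|\le\varepsilon$.*

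*Proof.* First let $\Omega$ be bounded as above. By (16), the last state satisfies

$$\|Q(u)-v\|\le5\eta+d<\varepsilon .$$

We have $v=P_\Omega[v-Lu]$, and $I-P_\Omega$ is nonexpansive [4, Lemma 1]. Therefore

$$L\|r(u,L)\|=\big\|(I-P_\Omega)(Q(u)-Lu)-(I-P_\Omega)(v-Lu)\big\|\le\|Q(u)-v\|<\varepsilon .$$

Also $(v-Q(u^*))^T(u-u^*)\le0$, which with (A1) gives $\alpha\|u-u^*\|\le\|Q(u)-v\|$.

It remains to sum the bounds of Lemma 7. In Case I, $W(d,w)$ decreases by a factor of at least $\sqrt2$ from one phase to the next. The sum is $O(W(D,\varepsilon))=O(N_{\rm I})$.

In Case II, $W(d,d/\chi)$ increases by a factor of at least $\sqrt2$. The sum is thus $O(W(\varepsilon,\varepsilon/\chi))$, which settles the case $\alpha R\le\varepsilon$. If $\alpha R>\varepsilon$, the phases with $d>\alpha R$ cost $O(\chi L/\alpha)$ together, because

$$W(d,d/\chi)\le\chi L\sqrt{R/(\alpha d)} .$$

There are $O\big(1+\ln(\min\{D,\alpha R\}/\varepsilon)\big)$ other phases, and each costs $O(\chi L/\alpha)$.

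For an arbitrary $\Omega$ in Case I, run the method on $\Omega\cap B(0,D)$ with $D=514LR$, using $514L$ as the Lipschitz constant. The point $u^*$ is still a solution, and no new points become admissible. At the last state, (16) gives

$$\|u-u^0\|\le4\eta/\mu\le8dR/\eta\le512R .$$

Hence $\|v\|\le512LR+\varepsilon<D$. So $v$ minimizes $v^Tu$ over all of $\Omega$, and the argument above applies to the original problem. ∎

The three theorems together give the following.

**Corollary 1.** *In the parameter ranges of Theorems 1 and 2, the optimal worst-case numbers of evaluations, over all dimensions and sets, are of order $N_{\rm I}$ and $N_{\rm II}$. These orders do not change if methods may be randomized with success probability $1/2$, or if $Q$ is required to be a gradient.*

## 6. An Example of Applications

Consider the allocation problem

$$\max\ f(x)\qquad\text{s.t.}\quad x\in\Omega,$$

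where $f$ is closed, proper and $(1/L)$-strongly concave. A coordinator knows $\Omega$ but not $f$. After posting the price $-u$, the coordinator observes the demand

$$Q(u)=\arg\max_x\{f(x)+u^Tx\}.$$

This $Q$ is a monotone $L$-Lipschitz gradient, and a solution of (1) gives the optimal allocation $Q(u^*)$. Every gradient mapping in Section 4 arises in this way, with $-f$ the conjugate of its potential. Thus Theorems 1 and 2 bound the number of rounds of any pricing rule that respects the capacities.

Suppose also that $\nabla f$ is $(1/\alpha)$-Lipschitz on $R^n$ with $\alpha>0$, and that $\Omega$ lies between the two balls of Case II. We may enlarge $R$ so that $D\le LR$. For $\varepsilon\le D$, Theorem 3 then reaches $\|u-u^*\|\le\varepsilon/\alpha$ in

$$O\Big(\frac{\chi L}{\alpha}\Big(1+\ln\frac D\varepsilon\Big)\Big)$$

rounds, with no overload at any round. This rate is linear, whereas that of [10] is sublinear, and it needs no Lipschitz Hessian. The two sets of hypotheses are not nested, since those of [10] are imposed only near the feasible allocations.

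**Conclusion remark.** The asymptotic feasibility in [4] can be improved to exact or approximate feasibility at every evaluation, and $N_{\rm I}$ and $N_{\rm II}$ give the cost. The lower bounds concern the worst set and nonlinear mappings. They do not cover an affine $Q$, such as that of the least distance problem in [4]. The method needs the constants of Section 2 and monotonicity on the whole space. Its absolute constants are large, and we have not tested it numerically.
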